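# A line segment proof of the optimality conditions in Lipschitzian minmax programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zemkoho established Karush–Kuhn–Tucker-type conditions for minmax programs with locally Lipschitz data, under Mangasarian–Fromovitz-type qualifications and inner semicompactness or inner semicontinuity of the inner solution mapping. We give an elementary proof of both of his main theorems. It maximizes the value function on a line segment and applies the ordinary Fritz John rule twice; a short proof of that rule is included. The value function is never differentiated or shown to be Lipschitz continuous. The argument first yields a Fritz John condition that needs no constraint qualification, only a locally bounded selection of inner solutions. The two theorems follow by rescaling and averaging multipliers.

**Keywords:** minmax programming; optimality conditions; Fritz John rule; basic subdifferential; inner semicompactness and semicontinuity

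**AMS Subject Classifications:** 49K35; 90C47; 90C30

## 1. Introduction

The subject of this note is the minmax program

$$\text{(P)}\qquad \text{minimize } \varphi(x)\ \text{ subject to } x\in X,$$

in which

$$\varphi(x):=\sup_y\{f(x,y)\mid g(x,y)\le 0\},\qquad X:=\{x\in\mathbb R^n\mid G(x)\le 0\}.\tag{1.1}$$

Throughout, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and $G:\mathbb R^n\to\mathbb R^k$ are locally Lipschitz continuous. The closed, possibly empty, set of points $y$ attaining the supremum in (1.1) is denoted by $S(x)$.

Schmitendorf [15] obtained necessary conditions when the inner feasible set is fixed, and Ishizuka [6] when it moves with $x$. For Lipschitzian data, Zemkoho [18, Theorems 3.1 and 3.2] proved conditions of Karush–Kuhn–Tucker (KKT) type in terms of basic and Clarke subgradients. His proofs are brief because they quote the sensitivity theory of value functions: a criterion for the Lipschitz continuity of $\varphi$ [11], upper estimates for the subdifferentials of $-\varphi$ [12,13], and an estimate for the normal cone to $X$. Mordukhovich [10] gives a compact account of the sensitivity results in the inner semicontinuous case. It passes through the extremal principle, the intersection and sum rules, and the coderivative criterion.

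For smooth data, Guo, Ye and Zhang [5] follow the same route under weaker qualifications, and use Wolfe duality when the inner problem is concave. Cipolla, Stein and Zemkoho [3] give a short duality proof for convex–concave quadratic programs.

We prove the two theorems of [18] without sensitivity theory or duality. Let $\bar x$ solve (P) locally and let $x\in X$ be close to it. Since $\varphi(x)\ge\varphi(\bar x)$, the maximum of $\varphi$ on the segment $[\bar x,x]$ is attained away from $\bar x$. Maximizing $\varphi$ is a *max–max* problem, that is, an ordinary program in two variables, so the Fritz John rule applies to it. The resulting multipliers show that $\bar x$ locally minimizes an explicit convex function on $X$. A second use of the same rule gives the optimality conditions.

Taking an extremum on a segment is the idea of Rolle's theorem and of the nonsmooth mean value theorems of Lebourg (see [4]) and Zagrodny [17]. The closest precedent for working with Fritz John multipliers of the inner problem is the condition of Jongen, Rückmann and Stein [7] for smooth generalized semi-infinite programs, of which Stein [16] gave a short proof; see [2] for nonsmooth programs of that class. Our Theorem 3.1 is a Lipschitzian minmax counterpart of their condition. The contribution claimed here is the short derivation.

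Section 2 contains the multiplier rule, Section 3 the main proofs, and Section 4 the smooth case. Section 5 concludes.

## 2. Tools from nonsmooth analysis

We write $\mathbb B$ for the closed Euclidean unit ball, $t^+:=\max\{t,0\}$, and

$$\Delta_r:=\{(\lambda_0,\dots,\lambda_r)\ge0\mid\lambda_0+\dots+\lambda_r=1\}.$$

Let $\psi$ be locally Lipschitz continuous. Its *Fréchet subdifferential* $\widehat\partial\psi(w)$ consists of the vectors $\xi$ with

$$\psi(w')\ge\psi(w)+\langle\xi,w'-w\rangle+o(\|w'-w\|).$$

Its *basic subdifferential* $\partial\psi(w)$ consists of the limits of vectors $\xi^\nu\in\widehat\partial\psi(w^\nu)$ with $w^\nu\to w$. Its *Clarke subdifferential* is $\bar\partial\psi(w):=\operatorname{co}\partial\psi(w)$. Besides Carathéodory's theorem, we use only the following textbook facts [4,9,14].

* **(F1)** The set $\partial\psi(w)$ is nonempty, subgradients are bounded in norm by any local Lipschitz constant, and $\partial\psi$ has a closed graph.
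* **(F2)** If $C$ is nonempty, compact and convex, then the convex function $\psi(x)=\max_{c\in C}\langle c,\bar x-x\rangle$ has $\partial\psi(\bar x)=-C$.
* **(F3)** $\bar\partial(-\psi)=-\bar\partial\psi$. This serves only to put (3.14) into the notation of [18].

As in [18], $S$ is *inner semicompact* at $\bar x$ if every sequence $x^\nu\to\bar x$ admits points $y^\nu\in S(x^\nu)$ with a convergent subsequence. It is *inner semicontinuous* at $(\bar x,\bar y)$, where $\bar y\in S(\bar x)$, if every such sequence admits points $y^\nu\in S(x^\nu)$ converging to $\bar y$.

The following rule for single-level programs is classical; see [9, Chapter 5]. We prove it to keep the note self-contained, using McShane's penalty argument [8] and the usual decoupling of variables (see [1]).

**Lemma 2.1 (Fritz John rule).** *Let $h_0,\dots,h_r:\mathbb R^d\to\mathbb R$ be locally Lipschitz continuous and let $Q\subseteq\mathbb R^d$ be closed and convex. If $\bar w$ locally minimizes $h_0$ on $\{w\in Q\mid h_i(w)\le0,\ i=1,\dots,r\}$, then there are $\lambda\in\Delta_r$ and $\xi\in\sum_{i=0}^r\lambda_i\partial h_i(\bar w)$ such that*

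$$\lambda_ih_i(\bar w)=0\quad(i=1,\dots,r),\qquad\langle\xi,q-\bar w\rangle\ge0\quad(q\in Q).$$

*Proof.* Take a closed ball $B$ centred at $\bar w$ on which $\bar w$ is optimal, and a common Lipschitz constant $L$ of the $h_i$ on $B$. For $\nu\in\mathbb N$, let $(w,w_0,\dots,w_r)$, which depends on $\nu$, minimize

$$h_0(w_0)+\nu\sum_{i=1}^r\big(h_i(w_i)^+\big)^2+\nu\sum_{i=0}^r\|w_i-w\|^2+\|w-\bar w\|^2$$

over $(Q\cap B)\times B^{r+1}$. The minimum is at most $h_0(\bar w)$, so both sums tend to zero as $\nu\to\infty$. Every cluster point therefore has the form $(w^*,\dots,w^*)$, with $w^*\in B$ feasible and $h_0(w^*)+\|w^*-\bar w\|^2\le h_0(\bar w)$. Thus all components converge to $\bar w$, and they are interior to $B$ for large $\nu$.

Put $t_0:=1$, $t_i:=2\nu h_i(w_i)^+$ for $i\ge1$, and $\eta_i:=2\nu(w-w_i)$ for $i\ge 0$. As $h_i$ is Lipschitz and $s\mapsto(s^+)^2$ is differentiable, replacing $w_i$ alone by $w_i'$ changes the objective by

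$$t_i\big(h_i(w_i')-h_i(w_i)\big)-\langle\eta_i,w_i'-w_i\rangle+o(\|w_i'-w_i\|).$$

Hence $\eta_i\in\widehat\partial(t_ih_i)(w_i)$, and in particular $\|\eta_i\|\le Lt_i$. Varying $w$ alone and using the convexity of $Q$ gives

$$\Big\langle\sum_{i=0}^r\eta_i+2(w-\bar w),\,q-w\Big\rangle\ge0\qquad(q\in Q).\tag{2.1}$$

Let $T:=\sum_it_i\ge1$. Along a subsequence, $t_i/T\to\lambda_i$ and $\eta_i/T\to\xi_i$, with $\lambda\in\Delta_r$. If $\lambda_i>0$, then $\xi_i/\lambda_i\in\partial h_i(\bar w)$ by definition; if $\lambda_i=0$, then $\xi_i=0$. If $i\ge1$ and $h_i(\bar w)<0$, then $t_i=0$ for large $\nu$, so $\lambda_i=0$. Dividing (2.1) by $T$ and passing to the limit proves the lemma with $\xi:=\sum_i\xi_i$. ∎

## 3. Minmax programs with Lipschitz continuous data

We begin with the constraint qualifications (CQs) of [18]. The point $\bar x$ is *upper level regular* if

$$\Big[0\in\sum_{j=1}^k\alpha_j\partial G_j(\bar x),\ \ \alpha_j\ge0,\ \ \alpha_jG_j(\bar x)=0\ \ \forall j\Big]\Longrightarrow\alpha=0.\tag{3.1}$$

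The two inner CQs at a point $(\bar x,y)$ are

$$\Big[0\in\sum_{i=1}^p\beta_i\partial g_i(\bar x,y),\ \ \beta_i\ge0,\ \ \beta_ig_i(\bar x,y)=0\ \ \forall i\Big]\Longrightarrow\beta=0,\tag{3.2}$$

$$\Big[(x^*,0)\in\sum_{i=1}^p\beta_i\partial g_i(\bar x,y),\ \ \beta_i\ge0,\ \ \beta_ig_i(\bar x,y)=0\ \ \forall i\Big]\Longrightarrow x^*=0.\tag{3.3}$$

They will be needed only to divide by multipliers at the end.

Set $g_0:=-f$, and let $A(x,y)$ be the set of all $a\in\mathbb R^n$ such that

$$(a,0)\in\sum_{i=0}^p\lambda_i\partial g_i(x,y)\quad\text{for some }\lambda\in\Delta_p\text{ with }\lambda_ig_i(x,y)=0,\ i=1,\dots,p.\tag{3.4}$$

By (F1) and the compactness of $\Delta_p$, the multipliers and subgradients in (3.4) can be passed to the limit. This gives:

> **(C)** If $(x^\nu,y^\nu)\to(x,y)$ and $a^\nu\in A(x^\nu,y^\nu)$, then a subsequence of $(a^\nu)$ converges to a point of $A(x,y)$.

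**Theorem 3.1 (Fritz John conditions under a bounded selection of $S$).** *Let $\bar x$ be a local optimal solution of* (P). *Suppose that $\hat y$ is a bounded function on a neighbourhood of $\bar x$ with $\hat y(x)\in S(x)$, and put*

$$Y:=\{y\in S(\bar x)\mid\hat y(x^\nu)\to y\text{ for some }x^\nu\to\bar x\},\qquad A_Y:=\bigcup_{y\in Y}A(\bar x,y).$$

*Then there are $a\in\operatorname{co}A_Y$ and $\mu\in\Delta_k$ such that*

$$\mu_0a\in\sum_{j=1}^k\mu_j\partial G_j(\bar x),\qquad\mu_jG_j(\bar x)=0\quad(j=1,\dots,k).\tag{3.5}$$

*Proof.* The set $Y$ is closed and bounded, so $A_Y$ is compact by (C), and hence so is $\operatorname{co}A_Y$. Let $V$ be a closed ball centred at $\bar x$ on which $\hat y$ is defined and such that $\varphi\ge\varphi(\bar x)$ on $X\cap V$.

*Step 1: maximize on a segment.* Fix $x\in X\cap V$. The function $\varphi$ attains its supremum on $[\bar x,x]\subseteq V$. Indeed, a maximizing sequence has a subsequence with $(z^\nu,\hat y(z^\nu))\to(z,y)$. Then $g(z,y)\le0$, so $\varphi(z)\ge f(z,y)=\lim\varphi(z^\nu)$.

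If $\bar x$ is a maximizer, then so is $x$. We may therefore choose a maximizer

$$z=\bar x+t(x-\bar x)\quad\text{with }0<t\le1.$$

The pair $(z,\hat y(z))$ minimizes $g_0$ subject to $g\le0$ on the convex set $Q:=[\bar x,x]\times\mathbb R^m$. Let $\xi=(a,b)$ be the vector supplied by Lemma 2.1. Since the second variable is free in $Q$, we have $b=0$. Testing with $q=(\bar x,\hat y(z))$ gives $t\langle a,\bar x-x\rangle\ge0$. Thus to each $x\in X\cap V$ we have assigned $z=z(x)\in[\bar x,x]$ and $a=a(x)$ with

$$\varphi(z)\ge\varphi(\bar x),\qquad a\in A(z,\hat y(z)),\qquad\langle a,\bar x-x\rangle\ge0.\tag{3.6}$$

Taking $x=\bar x$ shows that $A_Y\ne\emptyset$, because $\hat y(\bar x)\in Y$.

*Step 2: pass to a convex objective.* Fix $\varepsilon>0$ and put $C_\varepsilon:=\operatorname{co}A_Y+\varepsilon\mathbb B$. We claim that $a(x)\in C_\varepsilon$ for all $x\in X$ near $\bar x$.

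Otherwise there are $x^\nu\to\bar x$ in $X$ with $a(x^\nu)\notin C_\varepsilon$. The points $z^\nu:=z(x^\nu)$ tend to $\bar x$. Along a subsequence, $\hat y(z^\nu)\to y$ and, by (C), $a(x^\nu)\to a^*\in A(\bar x,y)$. Now $g(\bar x,y)\le0$ and $f(\bar x,y)=\lim\varphi(z^\nu)\ge\varphi(\bar x)$ by (3.6). Hence $y\in Y$ and $a^*\in A_Y$, which contradicts $a(x^\nu)\notin C_\varepsilon$.

By the claim and (3.6), for all $x\in X$ near $\bar x$,

$$h_0(x):=\max_{c\in C_\varepsilon}\langle c,\bar x-x\rangle\ \ge\ \langle a(x),\bar x-x\rangle\ \ge\ 0=h_0(\bar x).$$

So $\bar x$ locally minimizes $h_0$ subject to $G\le0$.

*Step 3: apply the rule again.* Lemma 2.1 with $Q=\mathbb R^n$, together with (F2), gives (3.5) with some $a\in C_\varepsilon$ and $\mu\in\Delta_k$. Let $\varepsilon\downarrow0$. Since $\operatorname{co}A_Y$, $\Delta_k$ and the sets $\partial G_j(\bar x)$ are compact, a subsequential limit satisfies (3.5) with $a\in\operatorname{co}A_Y$. ∎

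The next two statements are Theorems 3.1 and 3.2 of [18], with the slightly weaker hypotheses noted in Remark 3.1.

**Theorem 3.2 (KKT conditions when $S$ is inner semicompact).** *Let $\bar x$ be an upper level regular local optimal solution of* (P). *Suppose that $S$ is inner semicompact at $\bar x$ and that* (3.2) *and* (3.3) *hold at $(\bar x,y)$ for every $y\in S(\bar x)$. Then there are $\alpha\in\mathbb R^k$ and, for $s=1,\dots,n+1$, elements $v_s\in\mathbb R$, $u_s\in\mathbb R^n$, $\beta^s\in\mathbb R^p$ and $y_s\in S(\bar x)$ such that, for all $s$, $i$ and $j$,*

$$\sum_{s=1}^{n+1}v_su_s\in\sum_{j=1}^k\alpha_j\partial G_j(\bar x),\tag{3.7}$$

$$(u_s,0)\in\partial(-f)(\bar x,y_s)+\sum_{i=1}^p\beta_i^s\partial g_i(\bar x,y_s),\tag{3.8}$$

$$\beta_i^s\ge0,\qquad\beta_i^sg_i(\bar x,y_s)=0,\tag{3.9}$$

$$\alpha_j\ge0,\qquad\alpha_jG_j(\bar x)=0,\tag{3.10}$$

$$v_s\ge0,\qquad\sum_{s=1}^{n+1}v_s=1.\tag{3.11}$$

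*Proof.* Let $\hat y(x)$ be a point of least norm in $S(x)$. This function is defined and bounded near $\bar x$. Otherwise there would be $x^\nu\to\bar x$ with $S(x^\nu)\cap\nu\mathbb B=\emptyset$, contrary to inner semicompactness.

Take $a$ and $\mu$ from Theorem 3.1. By Carathéodory's theorem, $a=\sum_{s=1}^{n+1}\theta_sa_s$ is a convex combination of vectors $a_s\in A(\bar x,y_s)$ with $y_s\in Y$. Let $\lambda^s\in\Delta_p$ be a multiplier for $a_s$ in (3.4).

We have $\mu_0>0$ by (3.1). Also $\lambda_0^s>0$: if $\lambda_0^s=0$, then (3.3) gives $a_s=0$, and (3.2) then gives $\lambda^s=0$, which is impossible in $\Delta_p$. Thus $\tau:=\sum_s\theta_s\lambda_0^s>0$, and we may set

$$u_s:=\frac{a_s}{\lambda_0^s},\qquad\beta_i^s:=\frac{\lambda_i^s}{\lambda_0^s},\qquad v_s:=\frac{\theta_s\lambda_0^s}{\tau},\qquad\alpha_j:=\frac{\mu_j}{\mu_0\tau}.$$

Then (3.4) gives (3.8) and (3.9), and (3.11) is immediate. Since $\sum_sv_su_s=a/\tau$, condition (3.5) gives (3.7) and (3.10). ∎

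The rescaling just performed works for any bounded selection $\hat y$. It produces $y_s\in Y$ and uses (3.2) and (3.3) only at the points $(\bar x,y_s)$.

**Theorem 3.3 (KKT conditions when $S$ is inner semicontinuous).** *Let $\bar x$ be an upper level regular local optimal solution of* (P). *Suppose that $S$ is inner semicontinuous at $(\bar x,\bar y)$ and that* (3.2) *and* (3.3) *hold there. Then there are $\alpha\in\mathbb R^k$, $\beta\in\mathbb R^p$ and $u\in\mathbb R^n$ satisfying* (3.10) *and*

$$u\in\sum_{j=1}^k\alpha_j\partial G_j(\bar x),\tag{3.12}$$

$$\beta_i\ge0,\qquad\beta_ig_i(\bar x,\bar y)=0\quad(i=1,\dots,p),\tag{3.13}$$

$$(u,0)\in-\bar\partial f(\bar x,\bar y)+\sum_{i=1}^p\beta_i\bar\partial g_i(\bar x,\bar y).\tag{3.14}$$

*Proof.* Let $\hat y(x)$ be a point of $S(x)$ nearest to $\bar y$. By inner semicontinuity, $\hat y$ is defined near $\bar x$ and $\hat y(x)\to\bar y$ as $x\to\bar x$. Hence $\hat y$ is bounded near $\bar x$ and $Y=\{\bar y\}$. Theorem 3.1 and the rescaling above give (3.7)–(3.11) with every $y_s=\bar y$.

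Put $u:=\sum_sv_su_s$ and $\beta:=\sum_sv_s\beta^s$, so that (3.12) and (3.13) hold. Multiply (3.8) by $v_s$ and sum over $s$. For any nonempty set $D$ and numbers $c_s\ge0$, one has $\sum_sc_sD\subseteq(\sum_sc_s)\operatorname{co}D$. Therefore

$$(u,0)\in\operatorname{co}\partial(-f)(\bar x,\bar y)+\sum_{i=1}^p\beta_i\operatorname{co}\partial g_i(\bar x,\bar y),$$

which is (3.14) by (F3). ∎

**Remark 3.1 (Comparison of the hypotheses).** In [18], the properties of $S$ are assumed around the reference point, whereas we use them only at that point. Moreover, [18, Theorem 3.2] assumes (3.2) with $\bar\partial g_i$ in place of $\partial g_i$. This implies (3.2), since $\partial g_i\subseteq\bar\partial g_i$. Both theorems of [18] are thus obtained in full. The variants with calmness assumptions mentioned in [18, Remark 3.3] are separate statements and are not treated here.

## 4. Minmax programs with continuously differentiable data

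When $f$, $g$ and $G$ are continuously differentiable, each subdifferential reduces to the gradient. Write $\mathcal L(x,y,\beta):=f(x,y)-\sum_{i=1}^p\beta_ig_i(x,y)$ and consider the Mangasarian–Fromovitz condition

$$\Big[\sum_{i=1}^p\beta_i\nabla_yg_i(\bar x,y)=0,\ \ \beta_i\ge0,\ \ \beta_ig_i(\bar x,y)=0\ \ \forall i\Big]\Longrightarrow\beta=0.\tag{4.1}$$

We recover [18, Corollaries 5.1 and 5.2].

**Corollary 4.1 (KKT conditions for smooth data).** *Let $f$, $g$ and $G$ be continuously differentiable, and let $\bar x$ be an upper level regular local optimal solution of* (P). *If $S$ is inner semicompact at $\bar x$ and* (4.1) *holds for all $y\in S(\bar x)$, then there are $\alpha$, $v_s$, $\beta^s$ and $y_s\in S(\bar x)$ satisfying* (3.9)–(3.11) *and*

$$\sum_{s=1}^{n+1}v_s\nabla_x\mathcal L(\bar x,y_s,\beta^s)+\sum_{j=1}^k\alpha_j\nabla G_j(\bar x)=0,\qquad\nabla_y\mathcal L(\bar x,y_s,\beta^s)=0\quad\forall s.$$

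*If instead $S$ is inner semicontinuous at $(\bar x,\bar y)$ and* (4.1) *holds for $y=\bar y$, the same is true with all $y_s=\bar y$ and all $\beta^s$ equal.*

*Proof.* Condition (4.1) implies (3.2) and (3.3). Apply Theorem 3.2 or 3.3 and eliminate $u_s$ or $u$. ∎

**Remark 4.1 (A value function that is not Lipschitz continuous).** Theorem 3.1 can be informative where Theorems 3.2 and 3.3 do not apply. Take $n=m=p=k=1$, $f(x,y)=y$, $g(x,y)=y^3-x$ and $\bar x=0$. Then $\varphi(x)=x^{1/3}$, $S(x)=\{x^{1/3}\}$ and $A_Y=\{-1\}$, and (3.3) fails. For $G(x)=-x$, the origin is optimal and (3.5) holds with $\mu_0=\mu_1=1/2$. For $G(x)=x$, condition (3.5) reads $-\mu_0=\mu_1$. This has no solution in $\Delta_1$, which correctly rules out optimality of the origin.

## 5. Conclusions

The two main theorems of [18] follow from the single-level Fritz John rule, applied once on a segment and once to a support function. No coderivative, normal cone calculus, or subdifferential estimate for the value function is required. The proof also shows what each hypothesis does. Inner semicompactness supplies a bounded selection of inner solutions, inner semicontinuity makes that selection converge, and the constraint qualifications make the leading multipliers positive.
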